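# Transfer Learning from Isotropic but Non-Gaussian Sources: The Exact Limits of Overparameterization Debiasing

Claude

*Autonomous unpublished manuscript*

## Abstract

Boharon and Dar showed that, for standard Gaussian source inputs, one multiplicative factor makes transfer from many overparameterized least-squares models consistent. We determine how much of this guarantee survives when the inputs are only assumed to be isotropic and of constant norm. For every dimension $d$ and source sample size $\tilde n<d$, we characterize the possible expected projections onto the span of the training inputs. Up to closure, they are the symmetric matrices whose spectrum is majorized by the occupancy probabilities of a balls-into-cells process. Consequently, away from the interpolation threshold, the debiasing factor is valid for all such inputs if and only if $\tilde n=o(\sqrt d)$. The squared bias that it leaves can approach one half of the signal energy, and never more. Tuning the factor lowers this constant to one third. In the proportional regime with $o(\sqrt d)$ pretrained models, we prove that no procedure does better.

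## 1 Introduction

A minimum $\ell_2$-norm interpolator sees the true parameter vector only through its projection onto the span of the training inputs. For $\tilde n$ standard Gaussian inputs in $\mathbb R^d$, this projection has mean $\rho I_d$, where $\rho=\tilde n/d$. Boharon and Dar [1] use this fact to debias transfer learning from $m$ pretrained models, and prove that the target test error then approaches the Bayes error as $m$ grows. For anisotropic sources, they propose choosing the factor by validation.

Whitening and normalizing inputs are routine operations, but they do not make the inputs Gaussian. This leads to three questions: *Is isotropy enough for overparameterization debiasing? If not, how large can the remaining bias be? Can another way of combining the pretrained models remove it?*

An informal example shows the difficulty. Let an input consist of one signed one-hot categorical feature and $k$ numerical features, scaled to have identity covariance and constant norm. Two examples from the same category can be combined to cancel the categorical part. After $k$ such collisions, the training span contains the whole numerical block. For small $\rho$ there are about $\tilde n^2/(2d)$ collisions, so a block of nearly this size is not attenuated at all. Dividing it by $\rho$ creates a relative squared error of about $(k/d)\rho^{-2}\approx1/2$.

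Our main result is that **collisions of this kind account for every bias that isotropic, normalized inputs can produce** (Theorem 4.1). The characterization holds at all finite sizes. It gives the exact worst-case bias, with a transition at the birthday scale $\tilde n\asymp\sqrt d$ (Theorem 4.3).

We then turn to the asymptotic regime of [1]. We construct nearly extremal inputs whose pretrained models have bounded test error, and we prove a lower bound against arbitrary estimators. Together these give the minimax test error (Theorem 5.4). **Consistency does not extend from Gaussian to isotropic sources, and a tuned scalar factor is asymptotically minimax.**

## 2 Related Works

**Linear Transfer Learning and Model Aggregation:** We use the setting of [1], which builds on the single-model analysis in [2]. Transfer from several pretrained representations is studied in [3]. Optimal linear aggregation is known for ridge estimators [4] and for spectral shrinkage estimators [5]. Minimax rates for transfer from a pretrained model under power-law spectra appear in [6]. Here the covariance is the identity, and the worst case is taken over the input distribution.

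**The Expected Projection:** The closest result is by Dereziński et al. [7, Theorem 2]. For isotropic inputs satisfying a Hanson–Wright inequality and fixed $\rho$, it shows that the expected projection is $\rho I_d+O(d^{-1/2})$. Gaussian spectral predictions are known to require some concentration of quadratic forms [8]. Without concentration, the randomized Kaczmarz analysis [9] yields the lower eigenvalue bound in Corollary 4.2. Non-scalar biases caused by row sampling are analyzed in [10, 11], for sketches larger than the effective dimension. We know of no earlier description of the attainable expected projections.

**The Proof Tools:** We rely on Lyons's monotonicity theorem for determinantal measures [12]. The extremal allocation rule is that of coalesced hashing [13]. Our converse uses a log-determinant potential of the kind found in [14]. The lower bound combines a standard random-rotation argument with the asymptotic optimality of ridge regression on spheres, due to Dicker [15]. We prove the version that we need.

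## 3 Problem Formulation and Notations

**Source tasks.** Let $d\ge3$, $1\le\tilde n<d$, $\rho=\tilde n/d$ and $[k]=\{1,\dots,k\}$. The target parameter is $\beta\sim\mathcal N(0,\frac bdI_d)$, with $b>0$. Source $j\in[m]$ has parameter $\theta_j=\beta+\eta_j$, where $\eta_j\sim\mathcal N(0,\frac{\sigma_\eta^2}{d}I_d)$. Its input matrix $Z_j\in\mathbb R^{\tilde n\times d}$ has i.i.d. rows with law $\nu$. Its labels are $Z_j\theta_j+\xi_j$, where $\xi_j$ has i.i.d. centered entries of variance $\sigma_\xi^2$. The pretrained model is the minimum-norm interpolator
$$\hat\theta_j=P_j\theta_j+Z_j^+\xi_j,\qquad P_j=Z_j^+Z_j .$$

**Assumption 3.1.** The law $\nu$ belongs to the class $\mathcal P_d$ of laws such that $\mathbb Ez=0$, $\mathbb Ezz^T=I_d$, $\|z\|^2=d$ almost surely, and every proper linear subspace has probability zero.

The last condition gives $Z_j$ full row rank. The norm condition is needed for isotropy to be informative, because rescaling individual inputs changes their covariance without changing $P_j$. Define
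$$S(\nu)=\mathbb EP_j,\qquad B(\nu)=\frac1d\Big\|\frac{S(\nu)}\rho-I_d\Big\|_F^2=\frac{\operatorname{Tr}S(\nu)^2}{d\rho^2}-1,\qquad \omega(\nu)=\mathbb E\operatorname{Tr}(Z_jZ_j^T)^{-1}.$$
Thus $B$ is the relative squared bias left after division by $\rho$, and $\omega$ measures the amplification of label noise. Rotation-invariant inputs have $B=0$.

**Target task.** We observe $y=X\beta+\epsilon$, where $X\in\mathbb R^{n\times d}$ is standard Gaussian and $\epsilon\sim\mathcal N(0,\sigma_\epsilon^2I_n)$, with $\sigma_\epsilon>0$. The variables $\beta,X,\epsilon$ and all $\eta_j,Z_j,\xi_j$ are independent. An *estimator* is any measurable function $\hat\beta$ of $(X,y,\hat\theta_1,\dots,\hat\theta_m)$. Its expected test error is
$$\bar{\mathcal E}(\hat\beta;\nu)=\sigma_\epsilon^2+\mathbb E\|\hat\beta-\beta\|^2 .$$
We express errors through
$$\mathcal R(v)=\sigma_\epsilon^2\Big(1+\mathbb E\operatorname{Tr}\big(X^TX+\tfrac{d\sigma_\epsilon^2}{v}I_d\big)^{-1}\Big),\qquad\mathcal R(0)=\sigma_\epsilon^2 .$$
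This is the test error of optimally tuned ridge regression at signal energy $v$. It is increasing and 1-Lipschitz, and $(1-n/d)v\le\mathcal R(v)-\sigma_\epsilon^2\le v$. Without transfer, the best error is $\mathcal R(b)$.

### 3.1 Transfer Learning with a Debiasing Factor

The debiased estimators of [1] have the form
$$\hat\beta_{\alpha,\tilde\rho}=\arg\min_w\ \|y-Xw\|^2+n\alpha\sum_{j=1}^m\|\tilde\rho\,w-\hat\theta_j\|^2.\tag{1}$$
Their Algorithm 1 sets $\tilde\rho=\rho$, and their Algorithm 2 tunes $\tilde\rho$. Let $\bar{\mathcal E}_{\rm deb}$ be the error at $\tilde\rho=\rho$ with the best $\alpha$, and let $\bar{\mathcal E}_{\rm tuned}$ be the error at the best pair $(\alpha,\tilde\rho)$. Put
$$D^0(\nu)=\Big(1-\frac1m\Big)B(\nu)+\frac1m\Big(\frac{b+\sigma_\eta^2}{b\rho}-1\Big),\qquad D(\nu)=D^0(\nu)+\frac{\sigma_\xi^2\,\omega(\nu)}{mb\rho^2},$$
where the last term is zero if $\sigma_\xi=0$.

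**Proposition 3.2.** *Under Assumption 3.1, if $D<\infty$, then*
$$\bar{\mathcal E}_{\rm deb}=\mathcal R(bD),\qquad\bar{\mathcal E}_{\rm tuned}=\mathcal R\Big(\frac{bD}{1+D}\Big).$$

The proof, in Appendix B, follows the second-moment calculation of [1]. As $m\to\infty$, $D$ tends to $B$. It remains to find how large $B$ can be.

## 4 The General Case: The Bias under Arbitrary Isotropic Inputs

Throw $\tilde n$ balls independently and uniformly into the cells $[d]$. Let $\mathcal H$ be the set of occupied cells, and let $N=\tilde n-|\mathcal H|$ be the number of collisions. Form $\mathcal A^*$ by adding to $\mathcal H$ the $N$ empty cells of smallest index, and define
$$s_k^*=\mathbb P(k\in\mathcal A^*),\qquad a=1-(1-1/d)^{\tilde n}.$$
An empty cell $k$ is added exactly when $|\mathcal H\cup[k-1]|<\tilde n$. Hence
$$s_k^*=a+(1-a)\phi_k,\qquad\phi_k=\mathbb P\big(|\mathcal H'\cup[k-1]|<\tilde n\big),\tag{2}$$
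where $\mathcal H'$ is the occupied set for $\tilde n$ balls in $[d-1]$. The vector $s^*$ is nonincreasing and sums to $\tilde n$.

We write $s\prec s^*$ if $s$ has the same sum as $s^*$ and, for each $k$, its $k$ largest entries sum to at most $s_1^*+\dots+s_k^*$.

**Theorem 4.1.** *For all $d\ge3$ and $1\le\tilde n<d$, the closure of $\{S(\nu):\nu\in\mathcal P_d\}$ is the set of symmetric matrices whose eigenvalue vector $s$ satisfies $s\prec s^*$.*

The proof is in Appendix C. In any orthonormal basis, it represents the training span by a random set of coordinates, and shows that this set stochastically dominates $\mathcal H$. Reading off $s_d^*$ and $s_1^*$ gives the following bounds.

**Corollary 4.2.** *For every $\nu\in\mathcal P_d$,*
$$\Big[1-\Big(1-\frac1d\Big)^{\tilde n}\Big]I_d\ \preceq\ S(\nu)\ \preceq\ \Big[1-\prod_{i=1}^{\tilde n}\Big(1-\frac id\Big)\Big]I_d ,$$
*and neither constant can be improved.*

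These constants answer the two classical birthday problems for a year of $d$ days. The lower one is the chance that one of $\tilde n$ guests shares the host's birthday. The upper one is the chance that some two of the $\tilde n+1$ people share a birthday.

We next evaluate $B^*=\sup_{\nu\in\mathcal P_d}B(\nu)$. Let
$$F(\rho)=\frac{(1-\rho)(\rho-1+e^{-\rho})}{\rho^2}.$$
This function is positive on $(0,1)$ and tends to $1/2$ as $\rho\to0$.

**Theorem 4.3.** *We have $B^*=\frac1d\sum_k(s_k^*/\rho-1)^2$. Moreover:*

1. *$B^*<(1-\rho)/2$ and $B^*\le\tilde n^2/(4d)$.*
2. *If $d\to\infty$ and $\tilde n^2/d\to\tau_0\in(0,\infty)$, then*
$$B^*\to\frac1{\tau_0}\sum_{k\ge1}\mathbb P\big(\mathrm{Poisson}(\tau_0/2)\ge k\big)^2.$$
3. *If $\tilde n\ge\sqrt d$, then $B^*=F(\rho)+O(\sqrt d/\tilde n)$, with an absolute constant.*

The proof is in Appendix D. For $d\to\infty$ with $\rho$ bounded away from one, it follows that **the factor $\tilde n/d$ removes the bias uniformly over $\mathcal P_d$ if and only if $\tilde n=o(\sqrt d)$.** When $\sigma_\xi=0$, substituting $B^*$ for $B$ in Proposition 3.2 gives the exact worst-case errors for all finite $m,n,\tilde n,d$.

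## 5 Isotropy Alone Does Not Give Consistency

**Assumption 5.1 (Asymptotic setting).** We let $d\to\infty$ with $d/n\to\gamma_{\rm tgt}\in(0,\infty)$, $d/\tilde n\to\gamma_{\rm src}\in(1,\infty)$ and $m=o(\sqrt d)$. The parameters $b,\sigma_\epsilon,\sigma_\eta,\sigma_\xi$ are fixed.

This includes every fixed $m$, so it covers the order of limits used for consistency in [1].

### 5.1 Large Bias with Stable Pretrained Models

The laws used to prove Theorem 4.1 produce nearly singular training matrices. In the proportional regime this is unnecessary (proof in Appendix E).

**Proposition 5.2.** *Under Assumption 5.1, for every $\delta>0$ there are $\nu_d\in\mathcal P_d$ with*
$$\limsup_d\omega(\nu_d)<\infty,\qquad\liminf_dB(\nu_d)\ge F(1/\gamma_{\rm src})-\delta .$$

For these sources the variance terms in $D$ still decay as $1/m$, but the bias persists. Therefore the consistency theorem [1, Theorem 5.6] fails for isotropic inputs at every source overparameterization level.

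### 5.2 A Lower Bound for All Estimators

A nonlinear estimator might try to identify the directions that are attenuated least. The next theorem limits all such attempts. Write $O\nu$ for the image of $\nu$ under an orthogonal matrix $O$. It has the same $B$ and $\omega$ as $\nu$.

**Theorem 5.3.** *Under Assumption 5.1, uniformly over $\nu\in\mathcal P_d$,*
$$\inf_{\hat\beta}\ \sup_{O}\ \bar{\mathcal E}(\hat\beta;O\nu)\ \ge\ \mathcal R\Big(\frac{bD^0(\nu)}{1+D^0(\nu)}\Big)-o(1).$$
*The estimator may depend on $\nu$ and on all scalar parameters, but not on $O$.*

Combining this bound with the worst-case bias gives the minimax error. Define
$$D^*=\Big(1-\frac1m\Big)F(\rho)+\frac1m\Big(\frac{b+\sigma_\eta^2}{b\rho}-1\Big).$$

**Theorem 5.4.** *Under Assumption 5.1, consider either of the following cases:*

- *(a) $\sigma_\xi=0$ and $\mathcal Q=\mathcal P_d$.*
- *(b) $\sigma_\xi\ge0$, $m\to\infty$ and $\mathcal Q=\{\nu\in\mathcal P_d:\omega(\nu)\le L\}$, where $L\to\infty$ and $L=o(m)$.*

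*Then*
$$\sup_{\nu\in\mathcal Q}\bar{\mathcal E}_{\rm deb}=\mathcal R(bD^*)+o(1),\qquad\inf_{\hat\beta}\sup_{\nu\in\mathcal Q}\bar{\mathcal E}(\hat\beta;\nu)=\mathcal R\Big(\frac{bD^*}{1+D^*}\Big)+o(1).$$
*The minimax value is attained, up to $o(1)$, by (1) with $\tilde\rho=\rho(1+D^*)$ and a deterministic $\alpha$.*

Both theorems are proved in Appendix F. With many pretrained models, the limiting error is $\mathcal R(v)$ with the following values of $v/b$.

| $\gamma_{\rm src}$ | 2 | 5 | 10 | $\to\infty$ |
|---|---|---|---|---|
| Gaussian inputs, factor $\rho$ [1] | 0 | 0 | 0 | 0 |
| Worst isotropic inputs, factor $\rho$ | 0.213 | 0.375 | 0.435 | 1/2 |
| Worst isotropic inputs, best estimator | 0.176 | 0.273 | 0.303 | 1/3 |

**Sufficiently many pretrained models always remove more than two thirds of the signal energy that the target must learn. In the setting of Theorem 5.4, no estimator guarantees a larger constant over all overparameterization levels.**

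### 5.3 The Benefits that Survive

Debiasing remains preferable to not debiasing. By (3) in Appendix B, the choice $\tilde\rho=1$ has optimal error $\mathcal R\big(b(1-\rho)^2+b\rho^2D\big)$. The factor $\rho$ therefore helps exactly when $D<(1-\rho)/(1+\rho)$. Since $B<(1-\rho)/2$, this holds for all large $m$, for every $\nu\in\mathcal P_d$ with $D<\infty$.

The remaining error is caused by training the sources to interpolation. Suppose instead that each source makes one Kaczmarz pass over its examples:
$$w_0=0,\qquad w_i=w_{i-1}+\frac{z_i}{d}\big(z_i^T\theta+\xi_i-z_i^Tw_{i-1}\big).$$
Isotropy gives $\mathbb E[w_{\tilde n}\mid\beta]=a\beta$. The constant norm gives
$$\mathbb E\|w_i-\theta\|^2=(1-1/d)\,\mathbb E\|w_{i-1}-\theta\|^2+\sigma_\xi^2/d .$$
So the average of $m$ such models, divided by $a$, estimates $\beta$ with mean squared error $O(1/(ma^2))$, uniformly over $\mathcal P_d$.

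## 6 Conclusion

We characterized the overparameterization bias of isotropic, normalized inputs through an occupancy process. The characterization locates the range in which the Gaussian debiasing factor is universal, and gives the sharp constants one half and one third outside that range. In the proportional regime with $o(\sqrt d)$ models, the tuned factor proposed in [1] is minimax. Improving on it there requires more information about the source inputs or a different way of training the sources.

# Appendices

## A Limitations

We use identity task relations and a Gaussian target task. The extremal source laws are constructed, and we do not claim that they are typical of real data. Proposition 3.2 holds for every $m$, but the lower bound against all estimators is proved only for $m=o(\sqrt d)$. With source label noise, it is matched only as $m\to\infty$.

## B Proof of Proposition 3.2

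Let $\bar\theta=\frac1m\sum_j\hat\theta_j$. By independence, for $j\ne l$,
$$\mathbb E\langle\hat\theta_j,\beta\rangle=b\rho,\qquad\mathbb E\|\hat\theta_j\|^2=(b+\sigma_\eta^2)\rho+\sigma_\xi^2\omega,\qquad\mathbb E\langle\hat\theta_j,\hat\theta_l\rangle=b\rho^2(1+B).$$
Hence $\mathbb E\|\bar\theta/\rho\|^2=b(1+D)$. With $c=\rho/\tilde\rho$,
$$v:=\mathbb E\|\bar\theta/\tilde\rho-\beta\|^2=b\big(1-2c+c^2(1+D)\big).\tag{3}$$
This equals $bD$ at $c=1$. Its minimum is $bD/(1+D)$, attained at $c=1/(1+D)$.

Set $\lambda=n\alpha m\tilde\rho^2$. Solving (1) gives
$$\hat\beta_{\alpha,\tilde\rho}-\beta=(X^TX+\lambda I_d)^{-1}\big(X^T\epsilon+\lambda(\bar\theta/\tilde\rho-\beta)\big).$$
The matrix $X$ is independent of $(\bar\theta,\beta)$, and $\mathbb E(X^TX+\lambda I_d)^{-2}$ is a multiple of $I_d$. Writing $\lambda_k$ for the eigenvalues of $X^TX$, we get
$$\bar{\mathcal E}=\sigma_\epsilon^2+\mathbb E\sum_{k=1}^d\frac{\sigma_\epsilon^2\lambda_k+\lambda^2v/d}{(\lambda_k+\lambda)^2}.\tag{4}$$
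Every summand is minimized at $\lambda=d\sigma_\epsilon^2/v$, where (4) equals $\mathcal R(v)$. ∎

## C Proof of Theorem 4.1

### C.1 Auxiliary Lemma

Let $V\subseteq\mathbb R^d$ have dimension $r$, orthogonal projection $P_V$, and a basis given by the columns of $M\in\mathbb R^{d\times r}$. Its determinantal measure on the $r$-subsets of $[d]$ is
$$\pi_V(A)=\frac{\det(M_A)^2}{\det(M^TM)},$$
where $M_A$ consists of the rows indexed by $A$. Empty determinants equal one. Write $\pi_V(f)=\sum_A\pi_V(A)f(A)$. We use two facts from [12, Theorems 5.1 and 8.1]:

- The $\pi_V$-probability that $i\in A$ is $(P_V)_{ii}$.
- If $V\subseteq V'$ and $f$ is increasing under inclusion, then $\pi_V(f)\le\pi_{V'}(f)$.

**Lemma C.1.** *Let $V_{\tilde n}$ be the span of $\tilde n$ independent draws from $\nu\in\mathcal P_d$. For every increasing function $f$ on subsets of $[d]$,*
$$\mathbb E\,\pi_{V_{\tilde n}}(f)\ge\mathbb Ef(\mathcal H).$$

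*Proof.* Define $Kf(A)=\frac1d\sum_{i=1}^df(A\cup\{i\})$, which is also increasing. Fix $V$ of dimension $r<d$ with orthonormal basis matrix $Q$. Let $u=z/\sqrt d$ with $z\sim\nu$, and put $V'=V+\mathbb Ru$. Almost surely $u\notin V$.

The Gram determinant of $[Q,u]$ is $\|u-P_Vu\|^2$. For $|A'|=r+1$, expansion along the last column gives
$$\|u-P_Vu\|^2\,\pi_{V'}(A')=\Big(\sum_{i\in A'}\pm u_i\det Q_{A'\setminus\{i\}}\Big)^2,$$
with deterministic signs. Since $\mathbb Euu^T=I_d/d$, the cross terms have mean zero. Multiplying by $f(A')$ and summing,
$$\mathbb E\big[\|u-P_Vu\|^2\pi_{V'}(f)\big]=\frac1d\sum_A\pi_V(A)\sum_{i\notin A}f(A\cup\{i\}).\tag{5}$$
Monotonicity and $\mathbb E\|P_Vu\|^2=r/d$ give
$$\mathbb E\big[\|P_Vu\|^2\pi_{V'}(f)\big]\ge\frac rd\,\pi_V(f)=\frac1d\sum_A\pi_V(A)\sum_{i\in A}f(A\cup\{i\}).\tag{6}$$
Because $\|u\|=1$, adding (5) and (6) yields $\mathbb E\pi_{V'}(f)\ge\pi_V(Kf)$. Applying this conditionally $\tilde n$ times gives
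$$\mathbb E\pi_{V_{\tilde n}}(f)\ge K^{\tilde n}f(\emptyset)=\mathbb Ef(\mathcal H).\qquad∎$$

### C.2 Necessity of the Majorization

The class $\mathcal P_d$ is invariant under orthogonal maps, so we may assume $S=\operatorname{diag}(s)$ with $s$ nonincreasing. Its trace is $\tilde n$. Fix $k$ and take the increasing function
$$f(A)=\max\{|A\setminus[k]|,\ \tilde n-k\}.$$
On sets of size $\tilde n$ it equals $|A\setminus[k]|$, so $\mathbb E\pi_{V_{\tilde n}}(f)=\tilde n-\sum_{i\le k}s_i$.

The set $\mathcal A^*$ receives an added cell outside $[k]$ only after $[k]$ is full. Hence $f(\mathcal H)=|\mathcal A^*\setminus[k]|$, and $\mathbb Ef(\mathcal H)=\tilde n-\sum_{i\le k}s_i^*$. Lemma C.1 now gives $s\prec s^*$. This condition is closed.

### C.3 Attainability

**The input law.** Let $\Lambda$ be positive and diagonal, and let $\varepsilon>0$. Define
$$z=\sqrt d\,\frac w{\|w\|},\qquad w=\varsigma e_J+\varepsilon\Lambda g,\tag{7}$$
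where $\varsigma$ is a uniform sign, $J$ is a random index in $[d]$, and $g\sim\mathcal N(0,I_d)$, all independent. Proper subspaces have probability zero. The law is invariant under coordinate sign changes, so it is centered, and both $\mathbb Ezz^T$ and $S$ are diagonal.

Let $T_{il}=\mathbb E[w_l^2/\|w\|^2\mid J=i]$. Then $T\mathbf 1=\mathbf 1$, and $T\to I_d$ as $\varepsilon\to0$. For small $\varepsilon$, the vector $\frac1d\mathbf 1^TT^{-1}$ is therefore a probability vector, and it tends to the uniform one. Taking it as the law of $J$ makes (7) exactly isotropic, hence a member of $\mathcal P_d$.

**The training span.** Condition on the $\tilde n$ sampled indices. Let $\mathcal H$ be their set, $c_l$ their multiplicities, and $N=\tilde n-|\mathcal H|$. The signs can be absorbed into the Gaussian vectors. Within each group of equal indices, apply an orthogonal transformation with constant first row. This shows that the training span is spanned by
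$$e_l+\varepsilon c_l^{-1/2}\Lambda g_l'\quad(l\in\mathcal H)\qquad\text{and the columns of }\Lambda G,\tag{8}$$
where the vectors $g_l'$ and the matrix $G\in\mathbb R^{d\times N}$ are independent and standard Gaussian.

At $\varepsilon=0$ these vectors are almost surely linearly independent, so the projection onto their span is continuous there. Take $\Lambda=\operatorname{diag}(e^{t_i/2})$ and write $t(A)=\sum_{i\in A}t_i$. The determinantal measure of the limiting span is supported on sets $A\supseteq\mathcal H$, where it is proportional to $\det(G_{A\setminus\mathcal H})^2e^{t(A)}$. By bounded convergence, $S\to\operatorname{diag}(\nabla\Phi(t))$ as $\varepsilon\to0$, where
$$\Phi(t)=\mathbb E\log\sum_{A\supseteq\mathcal H,\ |A|=\tilde n}\det(G_{A\setminus\mathcal H})^2e^{t(A)}$$
and $\mathcal H$ now comes from uniform indices. The expectation is finite because Gaussian determinants have integrable logarithms. It can be differentiated because the integrand has bounded gradient.

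**The range of the gradient.** Keep only a term that maximizes $t(A)$, a choice that does not depend on $G$. Let $t^\downarrow$ be the nonincreasing rearrangement of $t$. By exchangeability of the cells,
$$\Phi(t)\ge\mathbb E\max_{A\supseteq\mathcal H,\ |A|=\tilde n}t(A)-C=\sum_ks_k^*t_k^\downarrow-C,$$
where $C$ does not depend on $t$.

If $s\prec s^*$, summation by parts gives $\langle s,t\rangle\le\sum_ks_k^*t_k^\downarrow$. Thus $\Psi(t)=\Phi(t)-\langle s,t\rangle$ is at least $-C$. For $\delta>0$, a minimizer $t_\delta$ of $\Psi(t)+\delta\|t\|^2$ satisfies $\delta\|t_\delta\|^2\le\Psi(0)+C$. Therefore
$$\|\nabla\Phi(t_\delta)-s\|=2\delta\|t_\delta\|\to0\qquad\text{as }\delta\to0 .$$
So $\operatorname{diag}(s)$ lies in the closure. Rotating the law gives every eigenbasis. ∎

## D Proof of Theorem 4.3

The sum of squares is monotone under majorization, so Theorem 4.1 gives the formula for $B^*$.

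Put $\tau=\tilde n^2/d$, $o_k=s_k^*-a=(1-a)\phi_k$ and $\mu=\sum_ko_k$. Since $N$ is at most the number of coinciding pairs,
$$\mu=d(\rho-a)=\mathbb EN\le\frac1d\binom{\tilde n}2<\frac\tau2 .$$
Expanding the squares gives
$$\tau B^*=\sum_ko_k^2-\frac{\mu^2}d=(1-\rho)\mu-(1-a)^2\sum_k\phi_k(1-\phi_k).\tag{9}$$

**Part 1.** Equation (9) gives both $\tau B^*\le(1-\rho)\mu$ and $\tau B^*\le\mu^2$. Now use $\mu<\tau/2$.

**Part 2.** In the classical birthday limit, $N$ converges in law to $\mathrm{Poisson}(\tau_0/2)$. For fixed $k$, the set $\mathcal H$ misses $[k]$ with probability tending to one. Hence $o_k\to\mathbb P(\mathrm{Poisson}(\tau_0/2)\ge k)$. Monotonicity gives $o_k\le\mu/k$, so dominated convergence applies to the middle expression in (9).

**Part 3.** We have $\phi_k=0$ for $k>\tilde n$. For $0\le l<\tilde n$, let $Y_l=|\mathcal H'\cup[l]|$, so that $\phi_{l+1}=\mathbb P(Y_l<\tilde n)$. The mean of $Y_l$ is affine in $l$, with slope $(1-\frac1{d-1})^{\tilde n}\ge\frac14$.

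Resampling one ball changes $Y_l$ by at most one. A change requires its old or new position to lie in $[l]$ or to coincide with another ball. This has probability at most $4\tilde n/(d-1)\le6\tilde n/d$. The Efron–Stein inequality gives $\operatorname{Var}Y_l\le3\tau$, and Chebyshev's inequality gives
$$\sum_k\phi_k(1-\phi_k)\le\sum_{l<\tilde n}\min\Big\{1,\frac{3\tau}{(\mathbb EY_l-\tilde n)^2}\Big\}=O(1+\sqrt\tau).$$
For $\tau\ge1$, equation (9) becomes
$$B^*=\frac{(1-\rho)(\rho-a)}{\rho^2}+O(\tau^{-1/2}).$$
Finally, $|a-(1-e^{-\rho})|\le\tilde n/(2d^2)$. Replacing $a$ by $1-e^{-\rho}$ therefore costs at most $1/(2\tilde n)$. ∎

## E Proof of Proposition 5.2

Let $\rho_0=1/\gamma_{\rm src}$ and $q_0=1-(1-\rho_0)e^{\rho_0}\in(0,1)$. Fix $q\in(0,q_0)$, and set $k=\lfloor qd\rfloor$, $U=[k]$ and $W=[d]\setminus U$. Use (7) with a small $\varepsilon$ that does not depend on $d$, and with
$$\Lambda=d^{-1/2}\operatorname{diag}(I_k,\varepsilon I_{d-k}).$$
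Let $J$ be uniform on $U$ with probability $p$, and uniform on $W$ otherwise.

**Isotropy.** The vector $u=w/\|w\|$ satisfies $\|u-\varsigma e_J\|\le2\varepsilon\|\Lambda g\|$, and $\mathbb E\|\Lambda g\|^2\le1$. So the expected squared norm of $u$ on the block not containing $J$ is at most $4\varepsilon^2$. It follows that $\mathbb E\|u_U\|^2$ is an affine function of $p$ within $4\varepsilon^2$ of $p$.

For small $\varepsilon$ and large $d$, choose $p$ so that this function equals $k/d$. Then $|p-k/d|\le4\varepsilon^2$. The law is invariant under signed permutations preserving $U$. Hence it is isotropic, and $S=\operatorname{diag}(s_UI_k,s_WI_{d-k})$.

**Bias.** Use the representation (8), and put $U_0=U\setminus\mathcal H$. Then $N-|U_0|=\tilde n-k-|\mathcal H\cap W|$. Its mean, divided by $d$, is
$$\rho_0-q-(1-q)(1-e^{-\rho_0})+O(\varepsilon^2)+o(1)=2c+O(\varepsilon^2)+o(1),$$
where $c=\tfrac12e^{-\rho_0}(q_0-q)$. Its variance is $O(d)$ by Efron–Stein. For small $\varepsilon$, therefore, $N\ge|U_0|+cd$ with probability tending to one.

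By [16], the singular values of an $r\times r'$ standard Gaussian matrix with $r\ge r'$ lie within $\sqrt{r'}+t$ of $\sqrt r$, except with probability $2e^{-t^2/2}$. Let $G'$ have columns $g_l'$. With probability tending to one, $\|G\|,\|G'\|\le3\sqrt d$, and the row submatrix $G_{U_0}$ has a right inverse of norm at most $4/(c\sqrt d)$.

On this event, take any unit vector $x$ supported on $U$. Choose $h$ with $\|h\|\le4/c$ such that $x'=x-\Lambda Gh$ vanishes on $U_0$. Then $\|x'\|\le1+12/c$ and $\|x'_W\|\le12\varepsilon/c$. Subtracting
$$\sum_{l\in U\cap\mathcal H}x_l'\big(e_l+\varepsilon c_l^{-1/2}\Lambda g_l'\big)$$
from $x'$ leaves a vector of norm at most $C\varepsilon$, where $C=3+48/c$. So $x$ is within $C\varepsilon$ of the training span, and $\liminf_ds_U\ge1-C^2\varepsilon^2$.

Since $\operatorname{Tr}S=\tilde n$, we have
$$B=\frac k{d-k}\Big(\frac{s_U}\rho-1\Big)^2 .$$
Taking $q$ close to $q_0$ and then $\varepsilon$ small makes $\liminf_dB$ arbitrarily close to
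$$\frac{q_0}{1-q_0}\cdot\frac{(1-\rho_0)^2}{\rho_0^2}=F(\rho_0).$$

**Noise amplification.** Let $V_{-i}$ be the span of all rows except the $i$th. Then
$$\operatorname{Tr}(ZZ^T)^{-1}=\sum_i\operatorname{dist}(z_i,V_{-i})^{-2}=\sum_i\frac{\|w_i\|^2}{d\operatorname{dist}(w_i,V_{-i})^2}.$$
In law, $w_i$ is the sum of a $\mathcal N(0,\frac{\varepsilon^4}dI_d)$ vector and an independent vector. Hence $d\varepsilon^{-4}\operatorname{dist}(w_i,V_{-i})^2$ is a mixture of noncentral chi-squares, and it stochastically dominates $\chi^2_{d-\tilde n+1}$. Cauchy–Schwarz and $\mathbb E(\chi_r^2)^{-2}\le(r-4)^{-2}$ give
$$\omega\le\frac{\tilde n\,(\mathbb E\|w\|^4)^{1/2}}{\varepsilon^4(d-\tilde n-3)},$$
which stays bounded as $d\to\infty$. ∎

## F Proofs of the Minimax Results

### F.1 Auxiliary Lemma

**Lemma F.1.** *Let $r$ be uniform on the sphere of radius $\ell$ in $\mathbb R^{d'}$. Observe a standard Gaussian $X'\in\mathbb R^{n\times d'}$ and $y'=X'r+\epsilon$, where $r,X',\epsilon$ are independent. Let $\mathcal R'$ denote $\mathcal R$ in dimension $d'$. Every estimator $\hat r$ satisfies*
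$$\sigma_\epsilon^2+\mathbb E\|\hat r-r\|^2\ge\mathcal R'(\ell^2)-\frac{4\ell^2}{d'}-\frac{4n\ell^4}{d'^2\sigma_\epsilon^2}.$$

*Proof.* Assume $\ell>0$. Take an independent $t\ge0$ with $d't^2\sim\chi^2_{d'}$. Then $tr\sim\mathcal N(0,\frac{\ell^2}{d'}I)$ and $\mathbb E(t-1)^2\le\mathbb E(t^2-1)^2=2/d'$.

Let $\mathbb P$ be the law of $(t,r,X',y')$. Let $\mathbb Q$ be its law when the labels are $X'(tr)+\epsilon$ instead. Then
$$\mathrm{KL}(\mathbb P\|\mathbb Q)=\frac{\mathbb E(t-1)^2\|X'r\|^2}{2\sigma_\epsilon^2}\le\frac{n\ell^2}{d'\sigma_\epsilon^2}.$$

Under $\mathbb Q$, the posterior of $tr$ given $(X',y')$ is Gaussian. Its mean is the ridge estimate $\hat r_0$, and its covariance is at most $\frac{\ell^2}{d'}I$. Under $\mathbb P$, the posterior mean of $tr$ is $(\mathbb Et)\hat r_1$, where $\hat r_1=\mathbb E[r\mid X',y']$.

The variational formula for KL, applied to linear functions, bounds the squared distance between these means by $2\ell^2/d'$ times the divergence between the posteriors. By the chain rule and data processing,
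$$\mathbb E\|(\mathbb Et)\hat r_1-\hat r_0\|^2\le\frac{2n\ell^4}{d'^2\sigma_\epsilon^2}.$$
Since $\|\hat r_1\|\le\ell$ and $(1-\mathbb Et)^2\le2/d'$, we obtain
$$\mathbb E\|\hat r_1-\hat r_0\|^2\le\frac{4\ell^2}{d'}+\frac{4n\ell^4}{d'^2\sigma_\epsilon^2}.$$
The Bayes risk equals $\mathbb E\|\hat r_0-r\|^2-\mathbb E\|\hat r_1-\hat r_0\|^2$. The first term depends only on the second moments of $r$, so it equals $\mathcal R'(\ell^2)-\sigma_\epsilon^2$. ∎

### F.2 Proof of Theorem 5.3

Let $V=\operatorname{span}(\hat\theta_1,\dots,\hat\theta_m)$, $\ell=\operatorname{dist}(\beta,V)$ and $v_0=bD^0/(1+D^0)$. All estimates below are uniform over $\nu\in\mathcal P_d$.

**The Gram matrix.** Put $\psi_0=\beta$ and $\psi_j=P_j\theta_j$. Let $\bar\Gamma$ be the expected Gram matrix of $\psi_0,\dots,\psi_m$.

Given the source inputs, each $\langle\psi_j,\psi_l\rangle$ is a Gaussian quadratic form with variance $O(1/d)$. Its conditional mean is $\frac bd\operatorname{Tr}(P_jP_l)$ for distinct $j,l\ge1$, and is constant otherwise. Replacing one input changes $P_j$ by a difference of two rank-one projections, so it changes $\operatorname{Tr}(P_jP_l)$ by at most one. By Efron–Stein, every Gram entry has total variance $O(1/d)$. The expected squared Frobenius distance from the Gram matrix to $\bar\Gamma$ is therefore $O(m^2/d)=o(1)$.

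Let $\Pi$ project onto the orthogonal complement of the $m$ vectors $Z_j^+\xi_j$. The matrices $\Pi,P_1,\dots,P_m$ are jointly independent of $(\beta,\eta_1,\dots,\eta_m)$. Hence
$$\mathbb E\sum_{j=0}^m\|(I_d-\Pi)\psi_j\|^2\le\frac{(b+\sigma_\eta^2)m(m+1)}d=o(1).$$
So the Gram matrix $\Gamma$ of $\Pi\psi_0,\dots,\Pi\psi_m$ satisfies $\Delta:=\|\Gamma-\bar\Gamma\|_{\rm op}\to0$ in probability.

**The distance to the pretrained span.** Since $\Pi\hat\theta_j=\Pi\psi_j$, every $c\in\mathbb R^m$ satisfies
$$\Big\|\beta-\sum_jc_j\hat\theta_j\Big\|^2\ge\mathcal L(c)-\Delta(1+\|c\|^2),$$
where
$$\mathcal L(c)=\mathbb E\Big\|\beta-\sum_jc_j\psi_j\Big\|^2=b(1-\rho\mathbf 1^Tc)^2+bB\rho^2(\mathbf 1^Tc)^2+\kappa\|c\|^2$$
and $\kappa=(b+\sigma_\eta^2)\rho-b\rho^2(1+B)$.

Part 1 of Theorem 4.3 gives $\kappa\ge b\rho(1-\rho)/2$, which is bounded away from zero. Also $\|c\|^2\le\mathcal L(c)/\kappa$. The minimum of $\mathcal L$ occurs at equal coordinates, and equals $v_0$ by (3) with $\sigma_\xi=0$. Whenever $\Delta<\kappa$, it follows that
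$$\ell^2\ge(1-\Delta/\kappa)v_0-\Delta .$$
Since $v_0\le b$, we conclude that
$$\mathbb E(v_0-\ell^2)_+\to0.\tag{10}$$

**The random rotation.** Draw $O$ from Haar measure on the orthogonal group, and use the source law $O\nu$. Because $\beta$ and the $\eta_j$ are isotropic Gaussian, this amounts to applying an independent Haar matrix to $(\beta,\hat\theta_1,\dots,\hat\theta_m)$. The law of $\ell$ is unchanged.

Reveal $P_V\beta$ and $\ell$ to the estimator, in addition to the pretrained models. By invariance under the orthogonal maps fixing $V$ pointwise, the vector $\beta-P_V\beta$ is conditionally uniform on the sphere of radius $\ell$ in $V^\perp$. After subtracting $XP_V\beta$ from $y$, we are in the setting of Lemma F.1, with $d'=\dim V^\perp\ge d-m$. The restriction of $X$ to $V$ is independent of this problem.

Cauchy interlacing and $d'\le d$ give $\mathcal R'(v)\ge\mathcal R(v)-mv/d$. Moreover, $\ell\le\|\beta\|$ has bounded fourth moment. So every estimator has Haar-averaged test error at least
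$$\mathbb E\mathcal R(\ell^2)-O(m/d)\ \ge\ \mathcal R(v_0)-\mathbb E(v_0-\ell^2)_+-O(m/d).$$
By (10), this is $\mathcal R(v_0)-o(1)$. The supremum over $O$ is at least the average. ∎

### F.3 Proof of Theorem 5.4

In both cases,
$$\sup_{\nu\in\mathcal Q}D^0(\nu)=D^*+o(1),\qquad\sup_{\nu\in\mathcal Q}D(\nu)=D^*+o(1).\tag{11}$$
In case (a), this is Part 3 of Theorem 4.3. In case (b), the upper bounds follow from the same result and from $D-D^0=O(L/m)$. The lower bounds follow from Proposition 5.2, whose laws eventually belong to $\mathcal Q$ for each fixed $\delta$.

Proposition 3.2 and (11) give the formula for $\sup_{\mathcal Q}\bar{\mathcal E}_{\rm deb}$. The class $\mathcal Q$ is invariant under orthogonal maps, so Theorem 5.3 and (11) give the minimax lower bound.

For the upper bound, put $v^*=bD^*/(1+D^*)$. Use (1) with
$$\tilde\rho=\rho(1+D^*),\qquad n\alpha m\tilde\rho^2=d\sigma_\epsilon^2/v^*.$$
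Equations (3) and (11) give $v\le v^*+o(1)$ uniformly over $\mathcal Q$. For this fixed penalty, (4) is affine in $v$ with slope in $[0,1]$, and it equals $\mathcal R(v^*)$ at $v=v^*$. The worst-case error is therefore at most $\mathcal R(v^*)+o(1)$. ∎
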